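\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\Ep}{E_{\rm p}}
\newcommand{\Esl}{E_{\rm sl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Independent Sources over the Multiple-Access Channel: Error Exponents with Paired Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An achievable error exponent is given for two independent discrete memoryless sources sent over a discrete memoryless multiple-access channel. Codeword symbols are drawn in pairs, with correlations of opposite sign for the two users. The exponent is never below the two-class exponent of Rezazadeh \emph{et al.} or the constant-composition exponent of Farkas and K\'oi. When one input distribution per user attains a single-letter upper bound on those exponents and the joint error event dominates, a covariance test guarantees a strict gain. For an explicit family of channels, the new exponent is optimal over a range of sources, and its ratio to these earlier exponents can be arbitrarily large. We also treat symmetric noisy adder channels with three linearly independent output laws and a nondegenerate uniform optimum, including the binary adder channel. For source entropies at a small distance $\delta$ from the interior of the sum-rate face, the gain is of order $\delta^3$, and a converse shows that no code has a gain of larger order.
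\end{abstract}

\section{Introduction}

Joint source-channel codes can have a larger error exponent than separate codes \cite{gallager,csiszar}. For two independent sources and a multiple-access channel (MAC), Rezazadeh \emph{et al.} \cite[Prop.~1]{rez} obtained an achievable exponent by splitting the messages of each source into two classes, each with its own i.i.d.\ input distribution. More classes and cost constraints were treated in \cite{rez21}. Farkas and K\'oi \cite{fk} use time sharing and one constant-composition codebook per source type, building on the channel exponent of Liu and Hughes \cite{lh}. They also give an exponent for encoders that know each other's source type. To our knowledge, theirs are the largest random-coding exponents for this problem. Expurgated and linear codes improve on random coding at low rates \cite{nazari,haim}.

In these random-coding ensembles, the joint type of the two transmitted codewords fluctuates, and its atypical values cause errors. The fluctuations shrink if one user correlates its symbols positively and the other negatively, a pattern already present in the length-two adder code of Kasami and Lin \cite{kl}. That R\'enyi-type quantities for the adder channel resist single-letterization was noted in \cite{ap}. The closest work is that of Yavas and Tan \cite{yt}, at fixed error probability. They show that dependence within pairs of channel uses improves the second-order sum rate of some MACs. For the binary adder channel and its noisy variants, they prove that no code improves it.

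This paper studies pairing at the level of error exponents. We obtain an exponent that is at least those of \cite{rez} and \cite[Th.~2]{fk} for every channel and pair of sources (Proposition~\ref{p1}). We give a sufficient condition for it to exceed even the type-informed exponent of \cite{fk} (Proposition~\ref{p2}), and cases where it is optimal or larger by an unbounded factor (Proposition~\ref{p3}). Finally, for the regular adder channels of Section~\ref{s:upper} and entropies at a small distance $\delta$ from the interior of the sum-rate face, we show that both the new exponent and the optimal one exceed the single-letter bound by $\Theta(\delta^3)$ (Proposition~\ref{p4}). On these channels, single-letter random coding is therefore suboptimal in exponent, although its second-order sum rate is optimal.

\section{System Model}

\subsection{Definitions and Notation}

Alphabets are finite and logarithms are natural. User $\nu=1,2$ observes $n$ symbols of a memoryless source $P_{U_\nu}$ and maps them to a codeword $\bm x_\nu\in\mathcal X_\nu^n$. The two sources are independent. The codewords enter a memoryless MAC $W(y|x_1,x_2)$, and $\epsilon^n$ is the probability that the decoder fails to recover both source sequences. An exponent $E$ is achievable if $\liminf_n-\frac1n\log\epsilon^n\ge E$ for some sequence of codes. The supremum of the achievable exponents is $E^\star$.

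As in \cite{rez}, $\tau\in\{\{1\},\{2\},\{1,2\}\}$ is the set of users in error and $\tau^c$ is its complement. A subscript $\tau$ denotes a tuple of symbols, a product of distributions, or a sum of rates or costs over the users in $\tau$. The channel from $x_\tau$ to $(x_{\tau^c},y)$ is written $WQ_{\tau^c}$. Gallager's functions are
\begin{align}
E_s(\rho,P)&=(1+\rho)\log\sum_uP(u)^{\frac1{1+\rho}},\\
E_0(\rho,Q,W)&=-\log\sum_y\Bigl(\sum_xQ(x)W(y|x)^{\frac1{1+\rho}}\Bigr)^{1+\rho},
\end{align}
and we abbreviate $E_s(\rho)=E_s(\rho,P_{U_1})+E_s(\rho,P_{U_2})$. For $0\le R\le\log|\mathcal U_\nu|$, let $e_\nu(R)=\min_{P:H(P)\ge R}D(P\|P_{U_\nu})$. This function is convex and satisfies
\begin{equation}\label{legendre}
E_s(\rho,P_{U_\nu})=\max_R\{\rho R-e_\nu(R)\},\qquad\rho\ge0.
\end{equation}
We also need the constant-composition version of $E_0$,
\begin{equation}\label{Etau}
E_\tau(\rho,Q_1,Q_2,W)=\sup_{a_1,a_2}-\log\sum_{x_{\tau^c},y}Q_{\tau^c}(x_{\tau^c})e^{a_{\tau^c}(x_{\tau^c})}\Bigl(\sum_{x_\tau}Q_\tau(x_\tau)e^{a_\tau(x_\tau)}W(y|x_1,x_2)^{\frac1{1+\rho}}\Bigr)^{1+\rho},
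\end{equation}
where the cost $a_\nu:\mathcal X_\nu\to\mathbb R$ has zero mean under $Q_\nu$. Zero costs give $E_0(\rho,Q_\tau,WQ_{\tau^c})$.

\subsection{Paired Random Coding}

Let $Q_\nu$ be an input distribution and let $f_\nu:\mathcal X_\nu\to[-1,1]$ have zero mean under $Q_\nu$. Then
\begin{equation}\label{pair}
\begin{aligned}
\tilde Q_1(x,x')&=Q_1(x)Q_1(x')\bigl(1+f_1(x)f_1(x')\bigr),\\
\tilde Q_2(x,x')&=Q_2(x)Q_2(x')\bigl(1-f_2(x)f_2(x')\bigr)
\end{aligned}
\end{equation}
are input distributions for $W^2$, the channel formed by two uses of $W$.

A \emph{design} consists of a time-sharing distribution $\pi(t)$ on a finite set and a choice $(Q_{\nu,t}^R,f_{\nu,t}^R)$ for every $\nu$, $t$ and $R\in[0,\log|\mathcal U_\nu|]$. The channel uses are grouped in pairs, and a fraction $\pi(t)$ of the pairs is labeled $t$. A message of user $\nu$ with empirical entropy $R$ receives a codeword whose pairs labeled $t$ have composition $\tilde Q_{\nu,t}^R$, up to rounding.

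\subsection{Single-Letter Exponents}

We denote by $E_{\rm 2c}$ the exponent of \cite[Prop.~1]{rez}, for an arbitrary choice of class distributions. By Lemma~\ref{l:dual} in Appendix~\ref{a:1}, the exponent of \cite[Th.~2]{fk} is
\begin{equation}\label{FK}
E_{\rm FK}=\sup_{\pi,\{Q_{\nu,t}^R\}}\inf_{R_1,R_2}\Bigl\{e_1(R_1)+e_2(R_2)+\min_\tau\max_{\rho\in[0,1]}\Bigl[\sum_t\pi(t)E_\tau(\rho,Q_{1,t}^{R_1},Q_{2,t}^{R_2},W)-\rho R_\tau\Bigr]\Bigr\}.
\end{equation}
Exchanging the supremum and the infimum gives the exponent $E_{\rm TI}$ for type-informed encoders \cite[Th.~4]{fk}. Let $\hat E_0(\rho)=\max_{Q_1,Q_2}E_0(\rho,Q_1Q_2,W)$, and let $\bar E_0$ be its concave hull on $[0,1]$. Our benchmark is the single-letter quantity
\begin{equation}\label{Esl}
\Esl=\max_{\rho\in[0,1]}\bigl\{\bar E_0(\rho)-E_s(\rho)\bigr\}.
\end{equation}
It is the joint-error term of the upper bound in \cite[Prop.~3]{rez}, with all product distributions allowed.

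\section{Main Results}

We first state the achievable exponent. Section~\ref{s:gain} gives conditions for a strict gain, and Section~\ref{s:upper} bounds the gain of arbitrary codes over adder channels.

\begin{proposition}\label{p1}
For every MAC and every pair of independent sources, the exponent
\begin{equation}\label{Ep}
\Ep=\sup_{\rm designs}\ \inf_{R_1,R_2}\Bigl\{e_1(R_1)+e_2(R_2)+\min_\tau F_\tau(R_1,R_2)\Bigr\}
\end{equation}
is achievable, where
\begin{equation}
F_\tau(R_1,R_2)=\max_{\rho\in[0,1]}\Bigl\{\frac12\sum_t\pi(t)E_\tau\bigl(\rho,\tilde Q_{1,t}^{R_1},\tilde Q_{2,t}^{R_2},W^2\bigr)-\rho R_\tau\Bigr\}.
\end{equation}
Moreover, $E_{\rm 2c}\le E_{\rm FK}\le\Ep$ and $E_{\rm FK}\le E_{\rm TI}\le\Esl$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:1}.
\end{IEEEproof}

Achievability follows from the coding theorem of \cite{fk} applied to $W^2$. The main work lies in comparing $\Ep$ with $\Esl$ and $E^\star$. For this we use designs that depend on neither $t$ nor $R$. With zero costs, \eqref{legendre} gives
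\begin{equation}\label{simple}
\Ep\ge\min_\tau\max_{\rho\in[0,1]}\Bigl\{\tfrac12E_0\bigl(\rho,\tilde Q_\tau,W^2\tilde Q_{\tau^c}\bigr)-E_s(\rho,P_{U_\tau})\Bigr\}.
\end{equation}

\subsection{Lower Bounds for the Gain}\label{s:gain}

Given $\rho$, $Q_1$ and $Q_2$, define the tilted distribution
\begin{equation}\label{tilt}
V(x_1,x_2,y)\propto Q_1(x_1)Q_2(x_2)W(y|x_1,x_2)^{\frac1{1+\rho}}\Bigl(\sum_{x_1',x_2'}Q_1(x_1')Q_2(x_2')W(y|x_1',x_2')^{\frac1{1+\rho}}\Bigr)^{\rho}.
\end{equation}

\begin{proposition}\label{p2}
Suppose that $E_0(\rho,Q_1Q_2,W)-E_s(\rho)=\Esl$ for some $\rho\in(0,1]$, $Q_1$ and $Q_2$, and that
\begin{equation}\label{slack}
\max_{\rho'\in[0,1]}\bigl\{E_0(\rho',Q_\tau,WQ_{\tau^c})-E_s(\rho',P_{U_\tau})\bigr\}>\Esl,\qquad\tau=\{1\},\{2\}.
\end{equation}
Then $\Ep>\Esl$ if there are functions $f_\nu$, of zero mean under $Q_\nu$, such that $\varphi_\nu=\E_V[f_\nu(X_\nu)|Y]$ satisfy
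\begin{equation}\label{test}
\E_V[f_1f_2]^2>\rho\bigl(\E_V[\varphi_1^2]\,\E_V[\varphi_2^2]-\E_V[\varphi_1\varphi_2]^2\bigr).
\end{equation}
If $X_1$ and $X_2$ are dependent under $V$, such functions exist in each of the following cases:
\begin{enumerate}
\item the output alphabet is binary;
\item $W(y|x_1,x_2)=W(y|x_2,x_1)$ and $Q_1=Q_2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:2}.
\end{IEEEproof}

We next evaluate the bounds for two channels. Let $\ell=\frac12\log2$. The \emph{binary adder channel} has inputs $\pm1$, output $X_1+X_2$ and sum capacity $C=3\ell$. The \emph{selector channel} of order $k$ has inputs $(s_\nu,b_\nu)\in\{\pm1\}\times\mathbb Z_k$ and output $(s_J,b_1+b_2)$, where $J$ is uniform on $\{1,2\}$ and is not revealed. Its sum capacity is $C=\ell+\log k$.

\begin{proposition}\label{p3}
Let $H(U_1),H(U_2)\ge\ell$ and $H(U_1)+H(U_2)<C$.
\begin{enumerate}
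\item For the binary adder channel,
\begin{align}
\Esl&=\max_{\rho\in[0,1]}\bigl\{\rho C-\log\cosh(\ell\rho)-E_s(\rho)\bigr\},\\
\Ep&\ge\max_{\rho\in(0,1]}\Bigl\{\rho C+\frac\rho2\log\frac{1+(\cosh2\ell\rho)^{-1/\rho}}2-E_s(\rho)\Bigr\}>\Esl.\label{adder}
\end{align}
\item For the selector channel,
\begin{align}
\Esl&=\max_{\rho\in[0,1]}\Bigl\{\rho C-(1+\rho)\log\cosh\frac{\ell\rho}{1+\rho}-E_s(\rho)\Bigr\},\\
\Ep&\ge\max_{\rho\in[0,1]}\bigl\{\rho C-E_s(\rho)\bigr\}>\Esl.\label{selector}
\end{align}
If in addition $E_s'(1)\ge C$, then both $\Ep$ and $E^\star$ equal the maximum in \eqref{selector}.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:3}.
\end{IEEEproof}

In part 2, take $k\ge3$ and uniform sources with $2$ and $\lfloor k/\sqrt2\rfloor$ letters. The gap $\delta=C-H(U_1)-H(U_2)$ is positive and vanishes as $k\to\infty$. Since $\Ep\ge\delta$ and $\Esl=O(\delta^2)$, the ratio $\Ep/\Esl$ is unbounded.

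\subsection{An Upper Bound for the Gain}\label{s:upper}

We call a MAC with inputs $\pm1$ a \emph{regular adder channel} if:
\begin{enumerate}
\item[(i)] $W(\cdot|x_1,x_2)$ depends only on $x_1+x_2$, and the three resulting laws are linearly independent;
\item[(ii)] $W(\bar y|-x_1,-x_2)=W(y|x_1,x_2)$ for some involution $y\mapsto\bar y$;
\item[(iii)] for some $c_0>0$, independent inputs with means $m_1,m_2$ satisfy $I(X_1,X_2;Y)\le C-c_0(m_1^2+m_2^2)$, where $C$ is the value for uniform inputs.
\end{enumerate}
The binary adder channel is regular, also when its output is erased with probability less than one (Appendix~\ref{a:4}). Let $C_1=I(X_1;Y|X_2)$ for uniform inputs.

\begin{proposition}\label{p4}
Fix a regular adder channel, the source alphabets and $\varepsilon>0$. There are $c,K,\delta_0>0$ such that all sources with $H(U_1),H(U_2)\le C_1-\varepsilon$ and $\delta=C-H(U_1)-H(U_2)\in(0,\delta_0]$ satisfy
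\begin{equation}
\Esl+c\,\delta^3\le\Ep\le E^\star\le\Esl+K\delta^3.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:4}.
\end{IEEEproof}

In this regime, pairs already give the largest order of gain available to any code. We do not determine the exact coefficient of $\delta^3$ in $E^\star$.

\subsection{Numerical Example}

Table~\ref{tab} evaluates Proposition~\ref{p3}. The gain for the adder channel is about $0.7\%$. In the second row $E_s'(1)\ge C$, so the new exponent is optimal, and it lies $20\%$ above $\Esl$. In the last two rows it exceeds $\Esl$ by factors greater than $2$ and $21$.

\begin{table}[ht]
\centering
\caption{The single-letter bound and the lower bounds \eqref{adder} and \eqref{selector}, in nats.}\label{tab}
\begin{tabular}{llcc}
\toprule
Channel&Sources&$\Esl$&Bound on $\Ep$\\
\midrule
Binary adder&both $(1/9,8/9)$&0.07145&0.07196\\
Selector, $k=2$&both $(0.2,0.8)$&0.001074&0.001291\\
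Selector, $k=3$&uniform, 2 and 2 letters&0.02901&0.05889\\
Selector, $k=10$&uniform, 2 and 7 letters&0.000465&0.01010\\
\bottomrule
\end{tabular}
\end{table}

\appendices

\section{Proof of Proposition~\ref{p1}}\label{a:1}

Write $B=(X_{\tau^c},Y)$. The Liu--Hughes exponent \cite[Eqs.~(11)--(15)]{fk} is
\begin{equation}
E_{\rm LH}=\min_\tau\min_{\{V_t\}}\Bigl\{\sum_t\pi(t)D(V_t\|Q_{1,t}Q_{2,t}W)+\Bigl[\sum_t\pi(t)D(V_t\|Q_{\tau,t}V_{t,B})-R_\tau\Bigr]^+\Bigr\},
\end{equation}
where $V_t$ is a law of $(X_1,X_2,Y)$ with input marginals $Q_{1,t}$ and $Q_{2,t}$. Dual forms of this exponent appear in \cite{scarlett}. We prove the one that we use.

\begin{lemma}\label{l:dual}
$E_{\rm LH}=\min_\tau\max_{\rho\in[0,1]}\{\sum_t\pi(t)E_\tau(\rho,Q_{1,t},Q_{2,t},W)-\rho R_\tau\}$.
\end{lemma}
\begin{IEEEproof}
Both divergences are convex in $V_t$, and $[z]^+=\max_{\rho\in[0,1]}\rho z$. By the minimax theorem, it suffices to show that $E_\tau$ is the minimum of $J(V)=D(V\|Q_1Q_2W)+\rho D(V\|Q_\tau V_B)$ under the marginal constraints.

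Given costs $a$, let $g(b)$ and $Z$ be the inner and outer sums in \eqref{Etau}. Define $V^a$ by $V^a(b)=Q_{\tau^c}e^{a_{\tau^c}}g(b)^{1+\rho}/Z$ and $V^a(x_\tau|b)=Q_\tau e^{a_\tau}W^{1/(1+\rho)}/g(b)$. Since the costs have zero mean,
\[
J(V)=-\log Z+D(V_B\|V^a_B)+(1+\rho)D(V_{X_\tau|B}\|V^a_{X_\tau|B}|V_B).
\]
Hence $\min J\ge E_\tau$. The minimizer has the same support as $Q_1Q_2W$, because otherwise $J$ would have slope $-\infty$ toward that law. On this support, the Lagrange conditions read
\[
\log\frac{V(b)\,V(x_\tau|b)^{1+\rho}}{Q_{\tau^c}\,Q_\tau^{1+\rho}\,W}=c_1(x_1)+c_2(x_2).
\]
Rescaling and centering $c_1$ and $c_2$ shows that the minimizer is some $V^a$, so equality holds.
\end{IEEEproof}

We use the following result \cite[Th.~1]{fk}. Suppose that each user prescribes the rates and conditional compositions of subexponentially many codebooks of length $m$, given a common time-sharing sequence. Then there are such codebooks, and one decoder that is not told which are in use, such that every pair of codebooks has average error probability at most $e^{-m(E_{\rm LH}-o(1))}$, uniformly over the pairs.

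Apply it to $W^2$ with $m=\lfloor n/2\rfloor$ and one codebook for each source type. A type class with entropy $R_\nu$ has probability at most $e^{-ne_\nu(R_\nu)}$ and rate $2R_\nu+o(1)$ per use of $W^2$. Rounding the compositions costs $o(1)$ by continuity, as in the proof of \cite[Th.~2]{fk}. Summing over the polynomially many pairs of types and using Lemma~\ref{l:dual} shows that \eqref{Ep} is achievable. Taking $f_\nu=0$ and costs $a_\nu(x)+a_\nu(x')$ gives $\Ep\ge E_{\rm FK}$.

For thresholds $\gamma_\nu$ and class distributions $Q_{\nu,i}$, the exponent of \cite{rez} is
\begin{equation}\label{twoclass}
\min_{\tau,i_1,i_2}\max_{\rho\in[0,1]}\Bigl\{E_0(\rho,Q_{\tau,i_\tau},WQ_{\tau^c,i_{\tau^c}})-\sum_{\nu\in\tau}E^\nu_{s,i_\nu}(\rho)-\sum_{\nu\in\tau^c}E^\nu_{s,i_\nu}(0)\Bigr\},
\end{equation}
where, by \cite[Lemma~3]{rez},
\[
E^\nu_{s,i}(\rho)=\inf_{\beta\ge0}(1+\rho)\log\sum_uP_{U_\nu}(u)^{\frac1{1+\rho}}\Bigl(\frac{\gamma_\nu}{P_{U_\nu}(u)}\Bigr)^{\frac{(-1)^i\beta}{1+\rho}}.
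\]
Given $R$, let $P$ attain $e_\nu(R)$. Pick $i$ with $(-1)^i(\log\gamma_\nu-\E_P\log P_{U_\nu})\ge0$ and set $Q_\nu^R=Q_{\nu,i}$. Jensen's inequality gives
\[
E^\nu_{s,i}(\rho)\ge\rho H(P)-D(P\|P_{U_\nu})\ge\rho R-e_\nu(R).
\]
With this choice, the infimum in \eqref{FK} is at least \eqref{twoclass}. Thus $E_{\rm FK}\ge E_{\rm 2c}$.

Finally, $E_{\rm FK}\le E_{\rm TI}$ by the max-min inequality. The measure $Q_\nu e^{a_\nu}$ has mass at least one, so $E_{\{1,2\}}\le\hat E_0\le\bar E_0$. Therefore
\[
E_{\rm TI}\le\min_{R_1,R_2}\max_{\rho\in[0,1]}\bigl\{e_1(R_1)+e_2(R_2)+\bar E_0(\rho)-\rho(R_1+R_2)\bigr\}=\Esl,
\]
by the minimax theorem and \eqref{legendre}.

\section{Proof of Proposition~\ref{p2}}\label{a:2}

Let $\varphi_{12}=\E_V[f_1f_2|Y]$, and let primes denote evaluation at an independent copy of $Y$. For any $Q_\nu$ and $f_\nu$ as in \eqref{pair}, substitution gives
\begin{equation}\label{gain}
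\tfrac12E_0(\rho,\tilde Q_1\tilde Q_2,W^2)=E_0(\rho,Q_1Q_2,W)-\tfrac12\log\Omega,
\end{equation}
where
\begin{equation}
\Omega=\E_V\bigl[(1+\varphi_1\varphi_1'-\varphi_2\varphi_2'-\varphi_{12}\varphi_{12}')^{1+\rho}\bigr].
\end{equation}

By hypothesis, $Q_1$ and $Q_2$ attain $\hat E_0(\rho)$. The derivative of $E_0$ along $Q_\nu(1+zf_\nu)$ at $z=0$ is $-(1+\rho)\E_V[f_\nu]$, so it vanishes for every zero-mean $f_\nu$. Hence $V$ has marginals $Q_\nu$ and $\E_V[\varphi_\nu]=0$.

Replace $f_1$ by $\sqrt{zb}\,f_1$ and $f_2$ by $\sqrt{z/b}\,f_2$, where $b>0$ is fixed and $z>0$ is small. Then
\[
\Omega=1-(1+\rho)z^2\Bigl(\E_V[f_1f_2]^2-\frac\rho2\bigl(b^2\E_V[\varphi_1^2]^2+b^{-2}\E_V[\varphi_2^2]^2-2\E_V[\varphi_1\varphi_2]^2\bigr)\Bigr)+O(z^3).
\]
The supremum over $b$ of the large parenthesis is the difference between the two sides of \eqref{test}. So $\Omega<1$ for some $b$ and all small $z$, and the joint-error term of \eqref{simple} exceeds $\Esl$. The other two terms exceed $\Esl$ for small $z$ by \eqref{slack} and continuity.

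If $X_1$ and $X_2$ are dependent, the bilinear form $\E_V[f_1f_2]$ is nonzero on zero-mean functions. For a binary output, all zero-mean functions of $Y$ are proportional, so the right side of \eqref{test} vanishes. In the second case the form is symmetric, so it is nonzero at some $f_1=f_2$. Then $\varphi_1=\varphi_2$, and the right side again vanishes.

\section{Proof of Proposition~\ref{p3}}\label{a:3}

We first show that uniform inputs attain $\hat E_0(\rho)$ for both channels. Then $\hat E_0$ is concave \cite{gallager} and equals $\bar E_0$.

Let $\alpha=1+\rho$. If the two input signs have means $m_1$ and $m_2$, let $m=(m_1+m_2)/2$. The signs agree with probability $p=(1+m_1m_2)/2\le(1+m^2)/2$, and both equal $\pm1$ with probability $(p\pm m)/2$. The even binomial coefficients of $\alpha\in[1,2]$ are nonnegative, so
\begin{equation}\label{binom}
\tfrac12\bigl((z+m)^\alpha+(z-m)^\alpha\bigr)\ge z^\alpha+\tfrac12\alpha\rho z^{\rho-1}m^2,\qquad z>0,\ |m|\le z.
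\end{equation}

For the adder channel, \eqref{binom} gives $e^{-E_0}\ge\phi(p)+\frac12\alpha\rho2^{-\rho}m^2$, where $\phi(p)=2^{-\rho}p^\alpha+(1-p)^\alpha$. The function $\phi$ is convex, and $\phi'(\frac12)=-\alpha2^{-\rho}(1-2^{-\rho})$ lies in $[-\alpha\rho2^{-\rho},0]$. Since $p-\frac12\le m^2/2$, we get $e^{-E_0}\ge\phi(\frac12)$. Thus $\hat E_0(\rho)=\rho C-\log\cosh(\ell\rho)$.

For the selector channel, let $\beta=2^{\rho/\alpha}$, $z=p+\beta(1-p)$ and $z_0=(1+\beta)/2$. Jensen's inequality over the $\mathbb Z_k$ output bounds $(2k)^\rho e^{-E_0}$ from below by the left side of \eqref{binom}. That side is at least $z_0^\alpha$ if $z\ge z_0$. Otherwise $0<z_0-z\le(\beta-1)m^2/2$, and it is at least
\[
z_0^\alpha+\tfrac12\alpha z_0^{\rho-1}m^2\bigl(\rho-z_0(\beta-1)\bigr)\ge z_0^\alpha,
\]
because $\beta^2\le1+2\rho$. Uniform inputs give equality, so $\hat E_0(\rho)=\rho C-\alpha\log\cosh(\ell\rho/\alpha)$. Its slope at zero confirms that $C$ is the sum capacity.

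This proves both formulas for $\Esl$. Their maximizers are positive because $E_s'(0)<C$. Also $E_s(\rho,P_{U_\nu})\ge\rho\ell$. So a lower bound $L$ on \eqref{gain} yields $\Ep\ge L-E_s(\rho)$, provided that $\frac12E_0(\rho,\tilde Q_\tau,W^2\tilde Q_{\tau^c})\ge L-\rho\ell$ for $\tau=\{1\},\{2\}$.

\emph{Adder channel.} Take uniform $Q_\nu$ and $f_\nu(x)=\eta^{1/4}x$. Then $\varphi_1=\varphi_2$ and $\varphi_{12}=\sqrt\eta X_1X_2$. With $\kappa=\E_V[X_1X_2]=-\tanh(\ell\rho)$,
\[
\Omega=\tfrac12(1+\kappa^2)(1-\eta)^\alpha+\tfrac12(1-\kappa^2)(1+\eta)^\alpha.
\]
This is strictly convex in $\eta$ and equals one at $\eta=0$. Its minimizer $\eta\in(0,1)$ solves
\[
\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^\rho=\frac{1+\kappa^2}{1-\kappa^2}=\cosh2\ell\rho,
\]
and there $\Omega=(1-\kappa^2)(1+\eta)^\rho<1$. Hence \eqref{gain} equals $L=\rho C-\frac\rho2\log(1+\eta)>\hat E_0(\rho)$. By Jensen's inequality, each single-user function is
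\[
-\tfrac12\log\sum_{x,x'}\tilde Q_\nu(x,x')^\alpha\ge-\tfrac\rho2\log\sum_{x,x'}\tilde Q_\nu(x,x')^2=L-\rho\ell.
\]
Substituting the value of $\eta$ gives \eqref{adder}.

\emph{Selector channel.} Take uniform $Q_\nu$ and $f_\nu(s,b)=s$. In each pair, user 1 repeats its sign and user 2 reverses its sign, so the signs agree in exactly one of the two uses. Each input then has two equally likely outputs, and the output of $W^2$ is uniform on $4k^2$ values. Hence \eqref{gain} equals $L=\rho C$. The $\mathbb Z_k$ output alone makes each single-user function at least $\rho\log k=L-\rho\ell$. This proves \eqref{selector}.

For optimality, fix $\rho\ge0$ and condition on source types that tend to the laws proportional to $P_{U_\nu}^{1/(1+\rho)}$. This event has exponent
\begin{equation}\label{types}
\rho E_s'(\rho)-E_s(\rho).
\end{equation}
Given the event, the messages are independent and uniform, with sum rate tending to $E_s'(\rho)$.

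If $E_s'(0)<C\le E_s'(1)$, then $E_s$ is strictly convex and $E_s'(\rho^*)=C$ for some $\rho^*\le1$. For $\rho>\rho^*$, the weak converse for the MAC keeps the conditional error probability bounded away from zero, so \eqref{types} bounds $E^\star$. Letting $\rho\downarrow\rho^*$ gives $E^\star\le\rho^*C-E_s(\rho^*)$.

\section{Proof of Proposition~\ref{p4}}\label{a:4}

From here on, $c$ and $K$ are positive constants that may change from line to line. They do not depend on $n$, $\delta$ or the code, and $\delta$ is sufficiently small.

Let $q$ be the output law for uniform inputs, discard outputs with $q(y)=0$, and set $\imath=\log(W(y|x_1,x_2)/q(y))$. By (ii), there are constants $\lambda,v_0,v_1$ with
\begin{equation}\label{moments}
\E[\imath|x_1,x_2]=C+\lambda x_1x_2,\qquad\Var[\imath|x_1,x_2]=v_0+v_1x_1x_2.
\end{equation}
For uniform inputs, $\imath$ has variance $v=v_0+\lambda^2$. For independent inputs,
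\begin{equation}\label{MI}
I(X_1,X_2;Y)=C+\lambda m_1m_2-D(P_Y\|q).
\end{equation}
When $m_2=-m_1$ the divergence is $O(m_1^4)$, so (iii) forces $\lambda>0$.

For the binary adder channel, $\lambda=\ell\in(0,1)$, and $\E_qe^{aY}\le e^{a^2}$ gives $D(P_Y\|q)\ge(m_1+m_2)^2/4$. So (iii) holds, and (i) and (ii) are clear. Erasures only multiply \eqref{MI} by a constant.

\subsection{The Lower Bound}

Let $E_0(\rho)$ be Gallager's function for uniform inputs. It is concave, with $E_0'(0)=C$ and $E_0''(0)=-v$.

The ratio $E_0(\rho,Q_1Q_2,W)/\rho$ is nonincreasing in $\rho$ and is at most $I(X_1,X_2;Y)$. By (iii), its maximizers $(m_1,m_2)$ approach the origin as $\rho\to0$. Near the origin and $\rho=0$, the ratio is smooth, and as a function of $(m_1,m_2)$ it is even and has a negative definite Hessian. Hence $\hat E_0=E_0$ on some interval $[0,\rho_0]$.

Let $\rho^*$ maximize $E_0-E_s$. Since $0\le E_s''\le K$ on $[0,1]$ for fixed alphabets, we have $c\delta\le\rho^*\le K\delta$, and $R=E_0'(\rho^*)=E_s'(\rho^*)$ lies in $[C-\delta,C)$. The tangent to $E_0$ at $\rho^*$ lies above $\hat E_0$ on $[0,\rho_0]$. It also does so on $[\rho_0,1]$, where $\hat E_0(\rho)\le\rho E_0(\rho_0)/\rho_0\le\rho R$. Therefore
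\begin{equation}\label{Eslvalue}
\Esl=E_0(\rho^*)-E_s(\rho^*)=O(\delta^2).
\end{equation}

Use \eqref{gain} at $\rho^*$ with uniform inputs and $f_\nu(x)=\eta^{1/4}x$, so that $\varphi_1=\varphi_2$. The law \eqref{tilt} is proportional to $Q_1Q_2We^{-\rho^*\imath+O(\delta^2)}$, so $\kappa=\E_V[X_1X_2]=-\lambda\rho^*+O(\delta^2)$. The inequality $(1+z)^{1+\rho}\le(1+z)(1+\rho z)$ gives $\Omega\le1-\eta\kappa^2+\rho^*\eta^2$.

With $\eta=\kappa^2/(2\rho^*)=O(\delta)$, the joint-error term of \eqref{simple} is at least $\Esl+\kappa^4/(8\rho^*)\ge\Esl+c\delta^3$. The other two terms stay above a positive constant, because $H(U_\nu)\le C_1-\varepsilon$ and $\eta$ is small. This proves the lower bound.

\subsection{The Upper Bound}

\begin{lemma}\label{l:conv}
For a regular adder channel and small $\delta>0$, every sequence of codes with independent uniform messages and sum rate at least $C-\delta-o(1)$ satisfies
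\[
\limsup_{n\to\infty}-\frac1n\log\epsilon^n\le\frac{\delta^2}{2v}+K\delta^3.
\]
\end{lemma}

Condition on source types as in \eqref{types} at $\rho^*$, and apply the lemma with gap $C-R\le\delta$. This gives
\[
E^\star\le\rho^*R-E_s(\rho^*)+\frac{(C-R)^2}{2v}+K\delta^3.
\]
Also $E_0(\rho^*)-\rho^*R=\max_\rho\{E_0(\rho)-\rho R\}\ge(C-R)^2/(2v)-K\delta^3$. By \eqref{Eslvalue}, $E^\star\le\Esl+K\delta^3$.

To prove the lemma, we couple the two messages so that their codewords are negatively correlated. The coupling runs a discrete form of Eldan's stochastic localization \cite{eldan} on both codebooks, with opposite noise.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm of vectors and matrices, and $\|\cdot\|$ for the operator norm. Given a law on message pairs and a channel, define
\[
\bm m_\nu=\E\bm X_\nu,\qquad A_\nu=\E[\bm X_\nu\bm X_\nu^T]-\Id,\qquad\Delta=D(P_{\bm Y}\|q^n)+|\bm m_1|^2+|\bm m_2|^2.
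\]
The law has \emph{maximal correlation} at most $r$ if $\Cov(\phi_1,\phi_2)^2\le r^2\Var\phi_1\Var\phi_2$ for all functions $\phi_\nu$ of the respective messages. A law of one message is \emph{concentrated} if $\Pr[\langle\bm e,\bm X-\E\bm X\rangle>n^{1/8}]\le n^{-3}$ for every unit vector $\bm e$.

For a matrix $M$, let
\begin{equation}\label{Psi}
\Psi(M)=\max_{\|T\|\le1}\bigl\{\langle T,M\rangle-\tfrac12|T|^2\bigr\}.
\end{equation}
The maximizer is $M$ with its singular values clipped at one. Each singular value $z$ contributes $z^2/2$ if $z\le1$, and $z-\frac12$ otherwise. Thus $\Psi$ is even, convex and at most the nuclear norm, and the maximizer has $|T|^2\le2\Psi(M)$. Also $\Psi(bM)\le b^2\Psi(M)$ for $b\ge1$, whence $\Psi(M+M')\le2\Psi(M)+2\Psi(M')$. We use Lemmas~\ref{l:split}--\ref{l:cov} of Appendix~\ref{a:5}.

\begin{IEEEproof}[Proof of Lemma~\ref{l:conv}]
Suppose that $\epsilon^n\le e^{-nE}$ along a subsequence, with $E>0$. Then the number of message pairs is at most $e^{Kn}$. We find constants $K_1,K_2$ such that, for every $\rho\in[\delta/v,2\delta/v]$,
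\begin{equation}\label{claim}
E>\tfrac12v\rho^2+K_1\rho^3\quad\Longrightarrow\quad v\rho\le\delta+K_2\delta^2.
\end{equation}
The lemma follows by taking $v\rho=\delta+2K_2\delta^2$.

\emph{Step 1: The coupling.} Apply Lemma~\ref{l:split} to each message set and keep the largest cell, which has probability at least $e^{-n^{7/8}}$. This loses $o(1)$ in rate and exponent. The uniform laws $\mu_\nu^0$ on these cells are concentrated. Let $\theta=n^{-3}$ and $N=\lfloor\lambda\rho/\theta\rfloor$. We construct random product laws $\mu^k=\mu_1^k\mu_2^k$ for $k\le N$, and write $\mu[\phi]$ for the mean of $\phi$ under $\mu$.

Let $\bm m_\nu^k$ and $\Sigma_\nu^k$ be the mean and covariance of the codeword under $\mu_\nu^k$. Let $P_\nu^k$ project onto the eigenvectors of $\Sigma_\nu^k$ with eigenvalue at most $2$, and set
\[
G_\nu^k=\min\Bigl\{1,\frac{\sqrt n}{|P_\nu^k\Sigma_\nu^k|}\Bigr\}P_\nu^k,\qquad S_\nu^k=G_\nu^k\Sigma_\nu^k,\qquad\bm w_\nu^k=G_\nu^k(\bm x_\nu-\bm m_\nu^k).
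\]
Then $|S_\nu^k|^2\le n$ and $\|G_\nu^k\Sigma_\nu^kG_\nu^k\|\le2$. Draw $\bm\xi$ uniformly from $\{\pm1\}^n$ and form
\begin{equation}\label{step}
\bigl(1+\sqrt\theta\langle\bm\xi,\bm w_1^k\rangle\bigr)\mu_1^k,\qquad\bigl(1-\sqrt\theta\langle\bm\xi,\bm w_2^k\rangle\bigr)\mu_2^k.
\end{equation}
These are probability laws for large $n$, since $|\langle\bm\xi,\bm w_\nu^k\rangle|\le2n$. Partition each one by Lemma~\ref{l:split}. Independently for each user, draw a cell according to its probability and condition on it. This defines concentrated laws $\mu_\nu^{k+1}$. Given the past,
\begin{equation}\label{mart}
\E\mu_\nu^{k+1}=\mu_\nu^k,\qquad\E\mu^{k+1}=(1+\theta\Gamma_k)\mu^k,\qquad\text{where }\Gamma_k=-\langle\bm w_1^k,\bm w_2^k\rangle.
\end{equation}
Finally, draw the messages from $\mu^N$. Their unconditional law $\bar\mu=\E\mu^N$ has marginals $\mu_\nu^0$.

Since each $\mu_\nu^k$ is a martingale, the expected divergences of its successive updates add up. A step \eqref{step} contributes at most its mean $\chi^2$-divergence $\theta\mu_\nu^k[|\bm w_\nu^k|^2]\le\theta n$. A partition contributes its entropy, which is at most $n^{-1/8}$ times the expected decrease in the trace of the covariance. That trace starts at no more than $n$ and never increases in expectation. Hence
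\begin{equation}\label{info}
\E D(\mu_\nu^k\|\mu_\nu^0)\le\lambda\rho n+n^{7/8}.
\end{equation}

\emph{Step 2: The correlation created.} By \eqref{mart}, functions $\phi_\nu$ of the two messages satisfy
\begin{equation}\label{cov}
\Cov_{\bar\mu}(\phi_1,\phi_2)=-\theta\sum_{k<N}\E\bigl\langle\mu_1^k[\phi_1\bm w_1^k],\mu_2^k[\phi_2\bm w_2^k]\bigr\rangle.
\end{equation}
The covariance of $\bm w_\nu^k$ has operator norm at most $2$, so $|\mu_\nu^k[\phi_\nu\bm w_\nu^k]|^2\le2\Var_{\mu_\nu^k}\phi_\nu$. The mean of this variance is at most $\Var_{\mu_\nu^0}\phi_\nu$. By the Cauchy--Schwarz inequality, $\bar\mu$ has maximal correlation at most $2\lambda\rho$.

From now on, $\bm m_\nu$ and $A_\nu$ refer to $\mu_\nu^0$, and $A_\nu^k$ refers to $\mu_\nu^k$. Let $\sigma=\Psi(A_1)/n$. The product laws $\mu_1^k\mu_2^0$ and $\mu_1^0\mu_2^k$ average to $\mu^0$, so their mean error probabilities over $W$ vanish. By Lemma~\ref{l:fano} and \eqref{info}, both have $\E\Delta\le K\delta n$. Lemma~\ref{l:cov}(a) then gives, for all $k\ge0$,
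\begin{equation}\label{crude}
\E\bigl[|\bm m_1^k|^2+|\bm m_2^k|^2+\Psi(A_1^k+A_2)+\Psi(A_1+A_2^k)\bigr]\le K\delta n.
\end{equation}
Now $A_1^k=(A_1^k+A_2)-(A_1+A_2)+A_1$, $A_2^k=(A_1+A_2^k)-A_1$ and $\Sigma_\nu^k-\Id=A_\nu^k-\bm m_\nu^k(\bm m_\nu^k)^T$. Therefore
\[
\E\Psi(\Sigma_\nu^k-\Id)\le K(\sigma+\delta)n.
\]

Drop the indices for a moment and put $\psi=\Psi(\Sigma-\Id)$. Comparing eigenvalues gives $|P\Sigma-\Id|^2\le2\psi$ and $n-|\bm m|^2-4\psi\le\tr P\Sigma\le n$. Hence $|P\Sigma|^2\le n+2\psi$, the scalar factor in $G$ is at least $1-\psi/n$, and $n-\tr S\le|\bm m|^2+5\psi$. Moreover, $|S|^2\le n$ implies $|S-\Id|^2\le2(n-\tr S)$. It follows that
\[
\langle S_1,S_2\rangle=\tr S_1+\tr S_2-n+\langle S_1-\Id,S_2-\Id\rangle\ge n-2\sum_\nu(n-\tr S_\nu).
\]
Applying \eqref{cov} to each coordinate and summing, we obtain
\begin{equation}\label{drift}
-\tr\Cov_{\bar\mu}(\bm X_1,\bm X_2)=\theta\sum_{k<N}\E\langle S_1^k,S_2^k\rangle\ge\lambda\rho n\bigl(1-K(\sigma+\delta)\bigr)-o(n).
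\end{equation}

\emph{Step 3: Concentration.} Let $\Gamma=\langle\bm x_1-\bm a_1,M(\bm x_2-\bm a_2)\rangle$, where $\bm a_\nu\in[-1,1]^n$ and $M$, with $\|M\|\le1$, are determined by the history up to $\mu^k$. We claim that, at the messages finally drawn,
\begin{equation}\label{conc}
\E\Bigl[\bigl([\Gamma-\mu^k[\Gamma]-(N-k)\theta n]^+\bigr)^2\Bigr]\le Kn^{15/8}.
\end{equation}
For $j\ge k$,
\[
\Gamma-\mu^j[\Gamma]=\langle\bm x_1-\bm m_1^j,M(\bm x_2-\bm a_2)\rangle+\langle\bm m_1^j-\bm a_1,M(\bm x_2-\bm m_2^j)\rangle.
\]
Each term is at most $4n$ in absolute value. Since $\mu^j$ is a product of concentrated laws, each is at most $2n^{5/8}$ outside a set of $\mu^j$-probability $2n^{-3}$. So the third absolute central moment of $\Gamma$ under $\mu^j$ is at most $Kn^{15/8}$. The same holds for $\Gamma_j$, whose mean is zero. Independence under $\mu^j$ also gives
\[
\mu^j[\Gamma_j\Gamma]=-\langle M,S_1^jS_2^j\rangle\le|S_1^j|\,|S_2^j|\le n.
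\]

Let $\phi(z)=([z]^+)^2$ and $\Lambda_j=\Gamma-\mu^k[\Gamma]-(j-k)\theta n$. Expand $\phi$ about $z=\mu^j[\Lambda_{j+1}]$. The remainder is at most $(\Lambda_{j+1}-z)^2$, so H\"older's inequality gives
\[
\mu^j[\Gamma_j\phi(\Lambda_{j+1})]\le n\phi'(z)+Kn^{15/8}.
\]
Since $\phi$ and $\phi'$ are convex, $\mu^j[\phi(\Lambda_j)]\ge\mu^j[\phi(\Lambda_{j+1})]+\theta n\phi'(z)$. Together with \eqref{mart}, these yield
\[
\E\mu^{j+1}[\phi(\Lambda_{j+1})]\le\E\mu^j[\phi(\Lambda_j)]+K\theta n^{15/8}.
\]
The initial value is at most $Kn^{5/4}$. Summing over $j$ proves \eqref{conc}.

\emph{Step 4: Change of measure.} The joint probability of the history and the messages equals $\mu^0$ times one factor per round. That factor is $2^{-n}$, times the two multipliers in \eqref{step}, times the indicator that the selected cells contain the messages. For fixed messages and past, it sums over the outcomes of the round to $1+\theta\Gamma_k$. Dividing each factor by this sum defines a reference law under which the messages have law $\mu^0$.

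The log-likelihood ratio to the reference law is $L=\sum_k\log(1+\theta\Gamma_k)\le\theta\sum_k\Gamma_k$. Applying \eqref{conc} to each $\Gamma_k$ gives
\begin{equation}\label{cost}
\E\bigl[L-\tfrac12\lambda^2\rho^2n\bigr]^+=o(n).
\end{equation}
In particular, $D(\bar\mu\|\mu^0)\le\E L\le K\delta^2n$.

Send the coupled codewords through the test channel
\[
W'(y|x_1,x_2)=W(y|x_1,x_2)\bigl(1-\rho(\imath-C-\lambda x_1x_2)\bigr),
\]
and keep $W$ under the reference law. For small $\rho$, the channel $W'$ has the same zeros as $W$ and satisfies (i) and (ii). Its mutual information is even in $(m_1,m_2)$ and tends to that of $W$ uniformly, as do its second derivatives near the origin. So $W'$ is regular, and Lemmas~\ref{l:fano} and~\ref{l:cov} hold for it, with its own $q$ and with constants independent of $\rho$. Taylor expansion gives its parameters in \eqref{moments} as $C'=C-\rho v_0+O(\rho^2)$ and $\lambda'=\lambda+O(\rho)$.

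Given the codewords, the log-likelihood ratio of $W'$ to $W$ is a sum of $n$ independent bounded terms, with mean
\[
\tfrac12\rho^2\bigl(nv_0+v_1\langle\bm x_1,\bm x_2\rangle\bigr)+O(\rho^3n).
\]
Use \eqref{conc} with $k=0$, $\bm a_\nu=\bm0$ and $M=\pm\Id$, together with \eqref{crude}. It shows that $|\langle\bm X_1,\bm X_2\rangle|\le K\rho n$ with probability tending to one. By \eqref{cost}, the total log-likelihood ratio is then at most $n(\frac12v\rho^2+K_1\rho^3)$ with probability tending to one, for some $K_1$.

The reference law has error probability at most $e^{-nE+o(n)}$. Under the hypothesis of \eqref{claim}, the error probability under $\bar\mu$ and $W'$ therefore vanishes.

\emph{Step 5: Conclusion.} Let $\Delta$ now refer to $\bar\mu$ and $W'$. Lemma~\ref{l:fano}, \eqref{drift} and $v=v_0+\lambda^2$ give
\[
c\Delta/n\le\delta-v\rho+K\delta\sigma+K\delta^2.
\]
Lemma~\ref{l:cov}(b), with $r=2\lambda\rho$ and \eqref{crude} at $k=0$, gives $\sigma^2\le K(\delta^2+\Delta/n)$. Consequently,
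\[
v\rho\le\delta+K\delta^2+K\delta\sigma-c\sigma^2\le\delta+K_2\delta^2,
\]
which is \eqref{claim}.
\end{IEEEproof}

\section{Auxiliary Lemmas}\label{a:5}

We keep the notation of Appendix~\ref{a:4} and assume that the channel is regular. The first lemma is an elementary low-entropy decomposition in the spirit of \cite{eldan20}. Partitioning codebooks into concentrated cells, and inferring input correlations from the output, are also steps in the fixed-error converse of \cite{yt}.

\begin{lemma}\label{l:split}
For large $n$, the support of any law of one message has a partition $\Pi$ such that the law conditioned on each cell is concentrated and
\[
H(\Pi)\le n^{-1/8}\bigl(\tr\Cov(\bm X)-\E\tr\Cov(\bm X|\Pi)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ minimize $H(\Pi)+n^{-1/8}\E\tr\Cov(\bm X|\Pi)$. Comparison with the trivial partition gives the inequality. Suppose that, within some cell, an event $\{\langle\bm e,\bm X-\E\bm X\rangle>n^{1/8}\}$ has probability $p>n^{-3}$, and split the cell along it. Per unit mass of the cell, the entropy grows by at most $p\log(e/p)\le p(1+3\log n)$, while the trace falls by at least $pn^{1/4}$. For large $n$ this contradicts minimality.
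\end{IEEEproof}

\begin{lemma}\label{l:fano}
Let $\mu^0$ be uniform on the set $\mathcal M$ of message pairs. If a law $\mu$ on $\mathcal M$ has error probability $\epsilon$ and maximal correlation at most $r\le c$, then
\[
c\Delta\le nC-(1-\epsilon)\log|\mathcal M|+\lambda\tr\Cov(\bm X_1,\bm X_2)+D(\mu\|\mu^0)+Kr^2n+\log2.
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{moments},
\[
D(P_{\bm Y}\|q^n)=nC+\lambda\E\langle\bm X_1,\bm X_2\rangle-I(\bm X_1,\bm X_2;\bm Y).
\]
By Fano's inequality, the mutual information is at least $(1-\epsilon)\log|\mathcal M|-D(\mu\|\mu^0)-\log2$. It thus suffices to prove $\Xi\ge c\Delta$, where $\Xi=D(P_{\bm Y}\|q^n)-\lambda\langle\bm m_1,\bm m_2\rangle+Kr^2n$.

Let $d(m,z)$ be the divergence of one output from $q$ when the inputs have means $m=(m_1,m_2)$ and covariance $z$. By (iii) and \eqref{MI}, $d(m,0)\ge\lambda m_1m_2+c_0|m|^2$. For small $|z|$, this implies
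\[
d(m,z)\ge\lambda m_1m_2+\tfrac12c_0|m|^2-Kz^2.
\]
Indeed, near the origin $d$ is smooth and has zero gradient at the origin, so $|d(m,z)-d(m,0)|\le K|z|(|m|+|z|)$. Away from the origin, uniform continuity suffices.

The divergence from $q^n$ is at least the sum of the marginal divergences, so $\Xi\ge\frac12c_0(|\bm m_1|^2+|\bm m_2|^2)$. Then also $D(P_{\bm Y}\|q^n)\le\Xi+\lambda|\bm m_1||\bm m_2|\le K\Xi$.
\end{IEEEproof}

The last lemma uses the variational inequality
\begin{equation}\label{DV}
\E_P\Phi\le D(P\|Q)+\log\E_Qe^\Phi
\end{equation}
and the Hanson--Wright inequality in the following form \cite[Th.~1.1 and its proof]{rv}. If $\bm Z$ has independent, centered and bounded entries, then
\begin{equation}\label{HW}
\log\E\exp\bigl(\bm Z^TM\bm Z-\E[\bm Z^TM\bm Z]\bigr)\le K|M|^2\qquad\text{whenever }\|M\|\le c,
\end{equation}
where $c$ and $K$ depend only on the bound on the entries.

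\begin{lemma}\label{l:cov}
(a) If the messages are independent, then $\Psi(A_1+A_2)\le K\Delta$.

(b) If their maximal correlation is at most $r$, then $\Psi(A_1)\le K\bigl(\Psi(A_1+A_2)+\sqrt{n\Delta}+rn\bigr)$.
\end{lemma}
\begin{IEEEproof}
By (i), there are functions $g$ and $h$ with $\E[g(Y)|x_1,x_2]=x_1+x_2$ and $\E[h(Y)|x_1,x_2]=x_1x_2$. Both are centered under $q$. By (ii) we may take $g(\bar y)=-g(y)$, and then $\Var[g(Y)|x_1,x_2]=\omega_0+\omega_1x_1x_2$ for some $\omega_0,\omega_1$. Let $Z_i=g(Y_i)$.

(a) The mean of $\bm Z\bm Z^T$ minus its mean under $q^n$ is
\[
B=A_1+A_2+\bm m_1\bm m_2^T+\bm m_2\bm m_1^T+\omega_1\diag(m_{1i}m_{2i}).
\]
For $\|T\|\le1$ and small $u>0$, \eqref{DV} and \eqref{HW} give $u\langle T,B\rangle\le\Delta+Ku^2|T|^2$. Fixing $u$ with $Ku\le\frac12$ gives $\Psi(B)\le K\Delta$. The last three terms of $B$ have nuclear norm at most $K\Delta$, which proves (a).

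(b) Put each index in $\mathcal I$ or $\mathcal J$ by a fair coin, and let $A'$ be $A_1$ with the entries outside $\mathcal I\times\mathcal J$ set to zero. The diagonal of $A_1$ is zero, so $A_1=4\E A'$. We can therefore fix $\mathcal I$ and $\mathcal J$ such that $s=\Psi(A')/n$ satisfies $sn\ge\Psi(A_1)/16$. We may assume $\Psi(A_1+A_2)<sn/8$, since otherwise (b) holds. It then suffices to show $s^2n\le K\Delta'$, where $\Delta'=\Delta+r^2n$.

Let $T$ attain \eqref{Psi} for $A'$. It is supported on $\mathcal I\times\mathcal J$, with $|T|^2\le2sn$ and $\langle T,A_1\rangle\ge sn$. Denote its rows by $\bm t_i$, and let sums over $i$ run over $\mathcal I$. Define
\[
\bm\alpha=T\bm X_1,\quad\bm\beta=T\bm X_2,\quad a_i=\E[X_{1i}\alpha_i],\quad b_i=\E[X_{2i}\beta_i],\quad p_i=\frac s{s+|\bm t_i|^2}.
\]
Then $\sum_ia_i\ge sn$. Using $T/2$ with suitable row signs in \eqref{Psi} gives
\[
\sum_i|a_i+b_i|\le2\Psi(A_1+A_2)+\tfrac14|T|^2\le\tfrac34sn.
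\]
Hence $\sum_i\sqrt{|a_ib_i|}\ge\sum_i(|a_i|-|a_i+b_i|)\ge sn/4$. Since $\sum_i1/p_i\le3n$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{signal}
\sum_ip_i|a_ib_i|\ge s^2n/48.
\end{equation}

We bound this sum from above with a test on the output. Let $\bm\xi=(\xi_i)_{i\in\mathcal I}$ be conditionally independent of $\bm Y_{\mathcal J}$ given the codewords. Suppose that the law of $(\bm\xi,\bm Y_{\mathcal J})$ has divergence at most $\Delta'$ from a product law under which $Y_j\sim q$ and the $\xi_i$ are centered and bounded by $K$. We claim that, for all numbers $|d_i|\le p_i$,
\begin{equation}\label{transport}
\E\sum_id_i\xi_i(\alpha_i+\beta_i)^2\le\Theta,\qquad\text{where }\Theta=K\bigl(s\sqrt{n\Delta'}+\Delta'\bigr).
\end{equation}
The left side equals $\E[\Phi_1-\Phi_2]$, where
\[
\Phi_1=\sum_id_i\xi_i(T\bm Z)_i^2,\qquad\Phi_2=\sum_id_i\xi_i\sum_jT_{ij}^2\bigl(\omega_0+\omega_1h(Y_j)\bigr).
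\]
Work under the product law. In $\Phi_2$, each $\xi_i$ has a coefficient of size at most $Ks$. Hoeffding's lemma, given $\bm Y_{\mathcal J}$, shows that $\log\E e^{-u\Phi_2}\le Ku^2s^2n$.

Next, $\Phi_1=\bm Z^TM\bm Z$ with $M=T^T\diag(d_i\xi_i)T$ and $\|M\|\le K$. We have $\tr M=\sum_id_i|\bm t_i|^2\xi_i$, whose coefficients have size at most $s$. Also $|M|^2=\bm\xi^TF\bm\xi$, where $F_{ii'}=d_id_{i'}\langle\bm t_i,\bm t_{i'}\rangle^2$. The entrywise square of $TT^T$ is a principal submatrix of $TT^T\otimes TT^T$. So $0\preceq F\preceq\Id$ and $|F|^2\le\tr F\le s^2n$. For $0<u\le c$,
\[
\E e^{u\Phi_1}\le\E\exp\bigl(u\,\E_q[g^2]\tr M+Ku^2\bm\xi^TF\bm\xi\bigr)\le e^{Ku^2s^2n}.
\]
The first inequality is \eqref{HW} given $\bm\xi$. The second follows from the Cauchy--Schwarz inequality, Hoeffding's lemma and \eqref{HW} applied to $\bm\xi$. By \eqref{DV}, the left side of \eqref{transport} is at most $2\Delta'/u+Kus^2n$. Optimizing over $u\le c$ proves the claim.

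Apply \eqref{transport} with $\xi_i=h(Y_i)$ and $d_i=p_i\,\mathrm{sgn}(a_ib_i)$. This gives
\begin{equation}\label{expand}
\sum_id_i\E\bigl[X_{1i}X_{2i}(\alpha_i^2+2\alpha_i\beta_i+\beta_i^2)\bigr]\le\Theta.
\end{equation}
For the cross term, note that $\E[|\bm\alpha|^2+|\bm\beta|^2]=2|T|^2+\langle T^TT,A_1+A_2\rangle\le6sn$ by \eqref{Psi}. The bound on maximal correlation and \eqref{signal} then give
\begin{equation}\label{cross}
\sum_id_i\E[X_{1i}\alpha_i\,X_{2i}\beta_i]\ge s^2n/48-3rsn.
\end{equation}

For the term in $\alpha_i^2$, let $\bm\zeta=\E[\bm X_2|\bm X_1]$. The bound on maximal correlation gives $\E|\bm\zeta|^2\le|\bm m_2|^2+r^2n$. Since $\alpha_i=\E[\alpha_i+\beta_i|\bm X_1]-(T\bm\zeta)_i$,
\begin{equation}\label{square}
\Bigl|\sum_id_i\E[X_{1i}X_{2i}\alpha_i^2]\Bigr|\le\E\sum_ip_i|\zeta_i|\alpha_i^2\le2\E\sum_ip_i|\zeta_i|(\alpha_i+\beta_i)^2+2\E|\bm\zeta|^2.
\end{equation}
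Given the codewords, draw independent signs $\xi_i$ with means $|\zeta_i|$. By convexity, the divergence of $(\bm\xi,\bm Y_{\mathcal J})$ from the product law with fair signs is at most $D(P_{\bm Y}\|q^n)+\E|\bm\zeta|^2\le\Delta'$. So \eqref{transport} bounds \eqref{square} by $2\Theta+2\Delta'$. The same bound holds for the term in $\beta_i^2$.

Insert these bounds and \eqref{cross} in \eqref{expand}. Since $rn\le\sqrt{n\Delta'}$, we obtain $s^2n\le K(s\sqrt{n\Delta'}+\Delta')$. Hence $s^2n\le K\Delta'$, as required.
\end{IEEEproof}

\end{document}
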